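\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
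\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A multistep SOR-like iteration is optimal for absolute value equations on every matrix convex class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The SOR-like iteration and the fixed point iteration (FPI) solve the absolute value equation (AVE) $Ax-|x|=b$ by repeated linear solves with $A$. Liu, Luo, Chen and Han found that both reduce to the Picard iteration when their error bounds are minimized. We determine the best worst-case convergence factor of all methods based on such solves, including nonlinear, adaptive and randomized ones. The prior information on $A^{-1}$ may be any closed matrix convex set that is invariant under conjugation and has norm bound $\nu<1$. This covers every combination of norm bounds, symmetry, definiteness and bounds on the numerical range. The optimal factor is the value of an extremal problem for $2\times2$ Laurent polynomials. It is attained by a stationary multistep SOR-like iteration that solves with $A$ for two right-hand sides per step. The Picard iteration turns out to be optimal if and only if every nonzero real shift of the class increases its norm bound. In all other cases, an explicit three-term recurrence with one solve per step is faster. This recurrence is exactly optimal on a natural class of nonsymmetric positive definite matrices.
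\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the absolute value equation (AVE)
\begin{equation}\label{eq:ave}
Ax-|x|=b,
\end{equation}
with $A\in\R^{n\times n}$ and $b\in\R^n$, the absolute value being taken entry by entry. AVE is closely tied to the linear complementarity problem, and it has exactly one solution $x_*$ for each $b$ when $\|A^{-1}\|<1$ \cite{mame2006}. Available algorithms include Newton-type methods \cite{mang2009}, Douglas--Rachford splitting \cite{chyh2023} and projection methods \cite{waxi2026}; see \cite{hmhkp2026} for a survey.

We study the methods that factorize $A$ once and then work by linear solves with $A$. The simplest is the Picard iteration \cite{rohf2014}
\begin{equation}\label{eq:picard}
x^{(k)}=A^{-1}(|x^{(k-1)}|+b),
\end{equation}
which multiplies the error by at most $\|A^{-1}\|$ in each step. Its relaxed versions have the form
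\begin{equation}\label{eq:sor}
\begin{cases}
x^{(k)}=(1-\omega)x^{(k-1)}+\omega A^{-1}(y^{(k-1)}+b),\\
y^{(k)}=(1-\tau)y^{(k-1)}+\tau|x^{(k)}|.
\end{cases}
\end{equation}
The choice $\tau=\omega$ is the SOR-like iteration of Ke and Ma \cite{kema2017}, and the choice $\omega=1$ is the fixed point iteration (FPI) of Ke \cite{ke2020}. The parameter of the SOR-like iteration was optimized under different criteria in \cite{guwl2019,chyh2024}. Our starting point is the following result of Liu, Luo, Chen and Han.

\begin{theorem}[\cite{llch2024}]\label{thm:llch}
Let $\nu=\|A^{-1}\|<1$. The SOR-like iteration converges for $0<\omega<2/(1+\sqrt\nu)$, and FPI converges for $0<\tau<2/(1+\nu)$. The spectral radii of the $2\times2$ matrices that bound their errors are smallest at $\omega=1$ and $\tau=1$, where both methods become \eqref{eq:picard}.
\end{theorem}

Theorem~\ref{thm:llch} minimizes upper bounds within two one-parameter families, and it uses no property of $A$ except $\nu$. It leaves two questions. Is the Picard iteration really the best use of solves with $A$? If more is known about $A$, what is the best iteration, and how fast is it? To answer them we specify what may be known and what a method may do.

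\begin{definition}\label{def:class}
A \emph{class} is a set $\cC$ of complex square matrices of all orders, closed in each order, such that
\begin{itemize}
\item[(C1)] $X\oplus Y\in\cC$ and $\overline X\in\cC$ whenever $X,Y\in\cC$;
\item[(C2)] $V^*XV\in\cC$ whenever $X\in\cC$ and $V^*V=I$, where $V$ may be rectangular;
\item[(C3)] $\nu=\nu(\cC):=\sup_{X\in\cC}\|X\|<1$, and $\cC$ has more than one member of order one.
\end{itemize}
An \emph{instance} of $\cC$ is an AVE \eqref{eq:ave}, of any order, with $A^{-1}\in\cC$, together with an initial vector $x^{(0)}\ne x_*$.
\end{definition}

Sets that are closed under direct sums and satisfy (C2) are called matrix convex \cite{efwi1997}. Conditions (C1) and (C2) hold for the set defined by any collection of constraints
\[
\|X-cI\|\le a,\qquad X=X^*,\qquad X=-X^*,\qquad X+X^*\succeq 2\mu I,\qquad W(X)\subset\Omega.
\]
Here nonreal centers $c$ come in conjugate pairs, $W(X)$ is the numerical range, and $\Omega$ is closed, convex and symmetric about the real axis. The last part of (C3) only excludes the case in which $A$ is a known multiple of $I$.

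A \emph{method} is given $\cC$, $b$ and $x^{(0)}$, and it learns about $A$ in rounds. In each round it submits at most $\ell$ vectors $v$, where $\ell$ is any constant independent of $n$. A \emph{$1$-sided} method receives the vectors $A^{-1}v$. A \emph{$2$-sided} method also receives the vectors $A^{-\top}v$. All other computation is unrestricted and may be randomized. If $x^{(k)}$ is the output after $k$ rounds, the worst-case error of the method is
\[
\varepsilon_k=\sup_{\text{instances of }\cC}\frac{\mathbb E\|x^{(k)}-x_*\|}{\|x^{(0)}-x_*\|}.
\]

The answer involves only the members of $\cC$ of order two. A \emph{$1$-sided symbol} of $\cC$ is a Laurent polynomial
\[
F(\zeta)=\sum_{j=-1}^{m}F_j\zeta^j,\qquad F_j\in\R^{2\times2},\qquad F(\zeta)\in\cC\ \text{ for all }|\zeta|=1,
\]
where $m\ge1$ is arbitrary. A \emph{$2$-sided symbol} is one with $m=1$. For $s\in\{1,2\}$, put
\begin{equation}\label{eq:rho}
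\rho_s(\cC)=\sup\{r\in(0,1):\ \|F(r)\|\ge1\text{ for some $s$-sided symbol $F$ of }\cC\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\cC$ be a class, let $s\in\{1,2\}$, and write $\nu=\nu(\cC)$ and $\rho=\rho_s(\cC)$. Then $0<\rho\le\nu$, and the following statements hold.
\begin{itemize}
\item[(a)] There are parameters, depending only on $\cC$ and $s$, for which the multistep SOR-like iteration (Algorithm~\ref{alg:multi}) is $s$-sided and satisfies
\[
\varepsilon_k\le\frac{2\sqrt2}{(1-\rho)\sqrt{1-\nu}}\,\rho^k\qquad\text{for all }k\ge1.
\]
\item[(b)] Every $s$-sided method satisfies $\varepsilon_k\ge(\rho/\nu)\rho^k$ for all $k\ge1$.
\end{itemize}
\end{theorem}

Thus $\rho_s(\cC)$ is the exact optimal convergence factor per round. A step of Algorithm~\ref{alg:multi} solves with $A$ for two right-hand sides, and also with $A^\top$ for two right-hand sides if $s=2$.

The closest earlier results come from three directions. First, the Picard iteration is exactly optimal among deterministic methods for a general contraction given as a black box \cite{neyu1983,pary2022}, even if derivatives are available \cite{jary2026}. For AVE the nonlinearity is known and the linear part has structure, and we shall see that the Picard iteration is then often not optimal.

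Second, optimal multistep iterations for linear systems are described by scalar conformal maps \cite{niva1983,beck2005}, and lower bounds for randomized linear solvers are proved in \cite{deem2026,sham2026,cemmu2026}. For AVE, neither the spectra nor the numerical ranges of a class determine the optimal factor (Example~\ref{ex:picard}). This is the reason for the matrix symbols in \eqref{eq:rho}.

Third, for symmetric positive definite $A$, AVE is a smooth strongly convex minimization problem, and the optimal methods for such problems apply \cite{vafl2018,drta2022,utdt2026}. They do not cover nonsymmetric $A$, and they do not attain $\rho_s(\cC)$ (Example~\ref{ex:sym}).

The contributions of the paper are as follows.
\begin{enumerate}
\item We determine the optimal convergence factor for every class, with and without the transpose. A stationary iteration attains it, so adaptive parameters, randomization and more right-hand sides cannot improve it.
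\item We characterize the classes on which $\omega=\tau=1$ is optimal among all methods (Theorem~\ref{thm:picard}). The class $\|A^{-1}\|\le\nu$ of Theorem~\ref{thm:llch} is one of them.
\item We give a three-term recurrence, with one solve per step and parameters in closed form, that beats the Picard iteration on every other class. It is exactly optimal on the class $\|A^{-1}\|\le\nu$, $A^{-1}+A^{-\top}\succeq2\mu I$.
\end{enumerate}

Several tools are borrowed. Frequency-domain inequalities are a standard way to analyze and design iterations \cite{lerp2016,sceb2021}. The idea of reading a method off a dual certificate appears in \cite{drta2020}. Our cone of compressions follows the separation theory of matrix convex sets \cite{efwi1997}. The lower bound hides a chain by a rotation, as in \cite{neyu1983}, and it handles random queries in the spirit of the block Krylov reduction of \cite{cdlln2023}.

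Section~\ref{sec:pre} contains three lemmas. Sections~\ref{sec:upper} and~\ref{sec:lower} prove parts (a) and (b) of Theorem~\ref{thm:main}. Section~\ref{sec:explicit} treats the three-term recurrence and the Picard iteration. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:con}.

\medskip\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\D$ for the open unit disc and $\T$ for the unit circle. For a square matrix $X$, $\overline X$ is its entrywise conjugate, $X^*$ is its conjugate transpose, $\re X=(X+X^*)/2$, and $W(X)=\{u^*Xu:\|u\|=1\}$. The semidefinite order is $\succeq$. We use $P\otimes X=[P_{ij}X]$ and $P\bullet Y=\sum_{i,j}P_{ij}Y_{ij}$. The vector obtained by stacking $x$ on $y$ is $(x;y)$.

\section{Preliminaries}\label{sec:pre}

The first two lemmas are classical.

\begin{lemma}[Matrix Riesz--Herglotz theorem; see, e.g., \cite{daps2008}]\label{lem:herglotz}
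Let $Z$ be a matrix function that is analytic in $\D$ with $\re Z\succeq0$. Then there is a positive semidefinite matrix measure $E$ on $\T$ such that
\[
Z(\zeta)=Z(0)-\re Z(0)+\int_\T\frac{1+\zeta\bar t}{1-\zeta\bar t}\,dE(t).
\]
\end{lemma}

\begin{lemma}[{Krein's extension theorem; see \cite[Chapter V, Section 5]{scha1971}}]\label{lem:krein}
Let $\mathcal P$ be a convex cone in a real normed space, and let $\cU$ be a subspace that contains an interior point of $\mathcal P$. Every linear functional on $\cU$ that is nonnegative on $\cU\cap\mathcal P$ has a continuous linear extension to the whole space that is nonnegative on $\mathcal P$.
\end{lemma}

\begin{lemma}\label{lem:class}
Let $\cC$ be a class, and let $K\subset\C$ be the set of its members of order one.
\begin{itemize}
\item[(a)] The members of each order form a convex set. The set $K$ is symmetric about the real axis, contains a real number, and contains $W(X)$ for every $X\in\cC$.
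\item[(b)] $\cC$ contains a nonsingular matrix $C\in\R^{2\times2}$.
\item[(c)] For every symbol $F$ and every $N$, the block Toeplitz matrix $[F_{j-i}]_{i,j=0}^{N-1}$ lies in $\cC$. Here $F_j=0$ unless $-1\le j\le m$.
\item[(d)] For every real $Y\in\cC$ of order two,
\[
F_Y(\zeta)=\begin{bmatrix}Y_{11}&Y_{12}\zeta\\ Y_{21}/\zeta&Y_{22}\end{bmatrix}
\]
is a $2$-sided symbol, and $\rho_2(\cC)\ge|Y_{21}|$.
\item[(e)] $0<\rho_2(\cC)\le\rho_1(\cC)\le\nu(\cC)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) A convex combination of $X$ and $Y$ has the form $V^*(X\oplus Y)V$ with $V^*V=I$. The rest follows from (C1) and (C2).

(b) Take $\lambda\in K\setminus\{0\}$. The matrix $\lambda\oplus\bar\lambda$ is unitarily similar to a real matrix.

(c) For $L>N+m$, this matrix is a leading section of a block circulant matrix that is unitarily similar to $\bigoplus_{t^L=1}F(t)$.

(d) For $t\in\T$ we have $F_Y(t)=\diag(1,t)^*\,Y\diag(1,t)\in\cC$. Moreover, $\|F_Y(r)\|\ge|Y_{21}|/r$.

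(e) The maximum principle for the polynomial $\zeta F(\zeta)$ gives $\|F(r)\|\le\nu/r$, so $\rho_2\le\rho_1\le\nu$. The set $K$ contains two distinct points that are both real or are conjugate to each other. Their direct sum is unitarily similar to a real $Y$ with $Y_{21}\ne0$, so $\rho_2>0$ by (d).
\end{proof}

\section{Convergence and optimal iterative parameters of a multistep SOR-like iteration}\label{sec:upper}

Let $X=A^{-1}$, $z=(x;y)$, and
\[
M(X)=\begin{bmatrix}I&-2X\\0&I\end{bmatrix},\qquad
T(z)=\begin{bmatrix}x\\ y-2|x|\end{bmatrix},\qquad
d=\begin{bmatrix}2Xb\\0\end{bmatrix}.
\]
The two-by-two block form $x=X(y+b)$, $y=|x|$ of AVE is the equation
\begin{equation}\label{eq:block}
M(X)z+T(z)=d.
\end{equation}
We have $\re M(X)\succeq0$ if and only if $\|X\|\le1$, and $\re M(X)\succ0$ if $\|X\|<1$. The map $T$ is monotone. Indeed, if $z-z'=(u;v)$, then $\||x|-|x'|\|\le\|u\|$ gives
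\[
(z-z')^\top(T(z)-T(z'))\ge\|u\|^2+\|v\|^2-2\|u\|\|v\|\ge0.
\]
Algorithm~\ref{alg:multi} distributes the linear part of \eqref{eq:block} over the present and past iterates.

\begin{algorithm}[ht]
\caption{Multistep SOR-like iteration for AVE \eqref{eq:ave}.}\label{alg:multi}
The parameters are absolutely summable sequences $(P_j)_{j\ge0}$, $(Q_j)_{j\ge1}$ and $(R_j)_{j\ge1}$ in $\R^{2\times2}$. With $X=A^{-1}$, put
\[
H_0=P_0\otimes I,\qquad H_j=P_j\otimes I+Q_j\otimes X+R_j\otimes X^\top\quad(j\ge1).
\]
Set $z^{(k)}=(x^{(0)};|x^{(0)}|)$ for $k\le0$. For $k=1,2,\dots$, obtain $z^{(k)}=(x^{(k)};y^{(k)})$ from
\begin{equation}\label{eq:multi}
H_0z^{(k)}+T(z^{(k)})=d-\sum_{j\ge1}H_jz^{(k-j)}.
\end{equation}
\end{algorithm}

After collecting terms, the right-hand side of \eqref{eq:multi} needs $X$ applied to two vectors and $X^\top$ applied to two vectors. Hence one step is one round, and the method is $1$-sided if all $R_j$ vanish. Equation \eqref{eq:multi} splits into $n$ systems in two unknowns $(x_i,y_i)$, and each is solved by trying both signs of $x_i$. The iteration \eqref{eq:sor} is the case
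\[
P_0=\diag\Big(\frac2\omega-1,\frac2\tau-1\Big),\qquad P_1=I-P_0,\qquad Q_1=\begin{bmatrix}0&-2\\0&0\end{bmatrix},
\]
with all other parameters zero.

\subsection{Convergence analysis}

Let $0<r<1$. We call the parameters \emph{$r$-admissible for $X$} if the series
\[
Z(\zeta)=\sum_{j\ge0}H_j\,(\zeta/r)^j
\]
converges in $\D$ and satisfies
\begin{equation}\label{eq:adm}
Z(r)=M(X),\qquad \re Z(\zeta)\succeq0\quad(\zeta\in\D).
\end{equation}

\begin{theorem}\label{thm:conv}
Let $\|A^{-1}\|\le\nu<1$, and let the parameters be $r$-admissible for $X=A^{-1}$. Then Algorithm~\ref{alg:multi} is well defined, and for all $b$, $x^{(0)}$ and $k\ge1$,
\begin{equation}\label{eq:bound}
\|x^{(k)}-x_*\|\le\frac{2\sqrt2}{(1-r)\sqrt{1-\nu}}\,r^k\,\|x^{(0)}-x_*\|.
\end{equation}
\end{theorem}

\begin{proof}
Write $M=M(X)$, and let $E$ be the measure that Lemma~\ref{lem:herglotz} assigns to $Z$. Then
\begin{equation}\label{eq:moments}
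\re H_0=E(\T),\qquad H_j=2r^j\int\bar t^{\,j}\,dE\quad(j\ge1),\qquad
\re M=\int\frac{1-r^2}{|1-r\bar t|^2}\,dE\preceq\frac{1+r}{1-r}E(\T).
\end{equation}
In particular $\re H_0\succ0$. The left-hand side of \eqref{eq:multi} is therefore a continuous, strongly monotone function of $z^{(k)}$, and \eqref{eq:multi} has a unique solution.

Put $z_*=(x_*;|x_*|)$ and $e_k=z^{(k)}-z_*$. Since $\sum_jH_j=M$, subtracting \eqref{eq:block} from \eqref{eq:multi} gives
\begin{equation}\label{eq:mono}
e_k^\top\sum_{j\ge0}H_je_{k-j}=-e_k^\top\big(T(z^{(k)})-T(z_*)\big)\le0\qquad(k\ge1).
\end{equation}
For continuous vector functions on $\T$, let $\langle f,g\rangle_E=\int f^*\,dE\,g$, with seminorm $\|\cdot\|_E$. Define
\[
f_k(t)=\sum_{j\ge0}(r\bar t)^je_{k-j},\qquad\text{so that}\qquad f_k-e_k=r\bar t f_{k-1}.
\]
By \eqref{eq:moments} and \eqref{eq:mono}, for $k\ge1$,
\[
\|f_k\|_E^2-r^2\|f_{k-1}\|_E^2=\re\langle e_k,2f_k-e_k\rangle_E=e_k^\top\sum_{j\ge0}H_je_{k-j}\le0.
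\]
Hence $\|e_k\|_E\le\|f_k\|_E+r\|f_{k-1}\|_E\le2r^k\|f_0\|_E$. Since $f_0=e_0/(1-r\bar t)$, we have $\|f_0\|_E^2=e_0^\top Me_0/(1-r^2)$. The inequality in \eqref{eq:moments} now yields
\[
e_k^\top Me_k\le\frac{1+r}{1-r}\|e_k\|_E^2\le\frac{4r^{2k}}{(1-r)^2}\,e_0^\top Me_0.
\]
For $e=(u;v)$, the number $e^\top Me=\|u\|^2-2u^\top Xv+\|v\|^2$ is at least $(1-\nu^2)\|u\|^2$. It is at most $2(1+\nu)\|u\|^2$ if $\|v\|\le\|u\|$, which holds for $e_0$. This proves \eqref{eq:bound}.
\end{proof}

\subsection{Optimal iterative parameters}

The next theorem and Theorem~\ref{thm:conv} together prove Theorem~\ref{thm:main}(a). The parameters are moments of a measure that is dual to the extremal problem \eqref{eq:rho}.

\begin{theorem}\label{thm:dual}
Let $\cC$ be a class, $s\in\{1,2\}$ and $\rho=\rho_s(\cC)$. There is one choice of parameters that is $\rho$-admissible for every real $X\in\cC$. If $s=1$, all $R_j$ can be taken to be zero.
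\end{theorem}

\begin{proof}
Let $K$ be as in Lemma~\ref{lem:class}, and fix a real number $c\in K$.

\textbf{Step 1: a cone.} Let $\cH$ be the real vector space of pairs $(\Xi,Y)$ of complex $2\times2$ matrices with $\Xi$ Hermitian. For $X\in\cC$ of order $n$ and $v=(v_1;v_2)\in\C^{2n}$, put
\[
V=[v_1,v_2]\in\C^{n\times2},\qquad g(X,v)=(V^*V,V^*XV)\in\cH.
\]
For all $2\times2$ matrices $P$ and $Q$,
\begin{equation}\label{eq:pair}
v^*(P\otimes I+Q\otimes X)v=P\bullet V^*V+Q\bullet V^*XV.
\end{equation}
Let $\cQ$ be the set of all pairs $g(X,v)$, and let $\cV$ be its real span. By (C1), $\cQ$ is a convex cone that is invariant under conjugation. By (C2), applied to $V\Xi^{-1/2}$,
\begin{equation}\label{eq:normalize}
(\Xi,Y)\in\cQ,\quad\Xi\succ0\qquad\Longrightarrow\qquad\Xi^{-1/2}Y\Xi^{-1/2}\in\cC.
\end{equation}

\textbf{Step 2: a positive functional.} In the space $C(\T,\cV)$ of continuous functions, let $\mathcal P$ be the cone of $\cQ$-valued functions. Let $\cU\subset C(\T,\cV)$ consist of the functions
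\[
h(t)=(\Xi,Y(t)),\qquad Y(t)=\sum_{j=-1}^mY_jt^j,
\]
where $\Xi$ is constant and the $Y_j$ are complex. Here $m$ is arbitrary if $s=1$, and $m=1$ if $s=2$. On $\cU$ define
\[
\Lambda_0(h)=\tr\Xi-2\re\,[Y(\rho)]_{12}.
\]

We claim that $\Lambda_0(h)\ge0$ for $h\in\cU\cap\mathcal P$. The map $h\mapsto h^\sharp$, where $h^\sharp(t)=\overline{h(\bar t)}$, conjugates $\Xi$ and the $Y_j$. It preserves $\cU$, $\mathcal P$ and $\Lambda_0$. Replacing $h$ by $(h+h^\sharp)/2$, we may assume that $\Xi$ and the $Y_j$ are real. Adding $\eta(I,cI)$ and letting $\eta\downarrow0$, we may also assume that $\Xi\succ0$. By \eqref{eq:normalize}, $F=\Xi^{-1/2}Y\Xi^{-1/2}$ is then an $s$-sided symbol. By \eqref{eq:rho}, $\|F(r)\|<1$ for $\rho<r<1$, so $\|F(\rho)\|\le1$. If $v$ stacks the two columns of $\Xi^{1/2}$, then
\[
\Lambda_0(h)=v^\top M(F(\rho))v\ge0,
\]
which proves the claim.

A constant function whose value is interior to $\cQ$ in $\cV$ belongs to $\cU$ and is interior to $\mathcal P$. By Lemma~\ref{lem:krein}, followed by the Hahn--Banach theorem, $\Lambda_0$ extends to a continuous functional $\Lambda$ on $C(\T,\cH)$ that is nonnegative on $\mathcal P$. By averaging, we may assume that $\Lambda(h^\sharp)=\Lambda(h)$. The Riesz representation theorem gives $2\times2$ matrix measures $G_0$ and $G_1$ on $\T$, with $G_0$ Hermitian, such that
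\[
\Lambda(\Xi(\cdot),Y(\cdot))=\int\Xi(t)\bullet dG_0+2\re\int Y(t)\bullet dG_1.
\]
These measures are unique, so the invariance of $\Lambda$ under $\sharp$ implies that all moments $\int t^j\,dG_0$ and $\int t^j\,dG_1$, $j\in\mathbb Z$, are real matrices.

\textbf{Step 3: a positive measure for each matrix.} For real $X\in\cC$, define the Hermitian matrix measure
\[
G_X=G_0\otimes I+G_1\otimes X+G_1^*\otimes X^\top.
\]
By \eqref{eq:pair}, for every real continuous function $\varphi$ on $\T$,
\begin{equation}\label{eq:test}
v^*\Big(\int\varphi\,dG_X\Big)v=\Lambda\big(\varphi\,g(X,v)\big).
\end{equation}
Taking $\varphi\ge0$ shows that $G_X$ is positive semidefinite. Taking $\varphi=1$ shows that $G_X(\T)=\re M(X)$.

Put $\Delta=M(X)-M(cI)$. We claim that
\begin{equation}\label{eq:key}
\int\varphi\,d(G_X-G_{cI})=\tfrac12\big(\varphi(\rho)\Delta+\varphi(1/\rho)\Delta^\top\big)
\qquad\text{for }\varphi\in\spn_\C\{t^{-1},1,t\}.
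\end{equation}
By linearity we may assume that $\varphi$ is real on $\T$, and then $\varphi(1/\rho)=\overline{\varphi(\rho)}$. The function
\[
\varphi\,\big(g(X,v)-g(cI,v)\big)=\big(0,\varphi\,V^*(X-cI)V\big)
\]
belongs to $\cU$, and $\Lambda_0$ maps it to $\re(\varphi(\rho)v^*\Delta v)$. By \eqref{eq:test}, the two sides of \eqref{eq:key} have the same quadratic form, so they are equal.

\textbf{Step 4: the parameters.} Put
\[
\varphi_0(t)=\frac{(1-\rho/t)(1-\rho t)}{1-\rho^2},\qquad
\varphi_1(t)=\frac{(1+\rho/t)(1-\rho t)}{1-\rho^2},\qquad
\widetilde Z_X(\zeta)=\int\frac{1+\zeta/t}{1-\zeta/t}\,\varphi_0(t)\,dG_X(t).
\]
Since $\varphi_0>0$ on $\T$, we have $\re\widetilde Z_X\succeq0$ in $\D$. Since $\varphi_0(\rho)=\varphi_0(1/\rho)=0$, \eqref{eq:key} gives
\[
\widetilde Z_X(0)=\widetilde Z_{cI}(0)=\Gamma\otimes I
\]
for a real $2\times2$ matrix $\Gamma$ that does not depend on $X$. Next, $\widetilde Z_X(\rho)=\int\varphi_1\,dG_X$, where $\varphi_1(\rho)=2$ and $\varphi_1(1/\rho)=0$. Hence \eqref{eq:key} gives
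\[
\widetilde Z_X(\rho)-M(X)=\widetilde Z_{cI}(\rho)-M(cI)=\Sigma\otimes I
\]
for a real $2\times2$ matrix $\Sigma$ that does not depend on $X$. Because $\re\varphi_1=1$ on $\T$, we have $\re\widetilde Z_X(\rho)=G_X(\T)=\re M(X)$. Thus $\Sigma$ is skew-symmetric.

It follows that $Z=\widetilde Z_X-\Sigma\otimes I$ satisfies \eqref{eq:adm} with $r=\rho$. Its Taylor series corresponds to $P_0=\Gamma-\Sigma$ and, for $j\ge1$,
\[
P_j=2\rho^j\!\int t^{-j}\varphi_0\,dG_0,\qquad
Q_j=2\rho^j\!\int t^{-j}\varphi_0\,dG_1,\qquad
R_j=2\rho^j\Big(\int t^{j}\varphi_0\,dG_1\Big)^{*}.
\]
These matrices are real, independent of $X$, and of size $O(\rho^j)$.

\textbf{Step 5: removing the transpose when $s=1$.} Suppose first that $K$ has an interior point in $\C$. The pairs $(\Xi,\lambda\Xi)$ with $\Xi\succeq0$ and $\lambda\in K$ lie in $\cQ$ and span $\cH$, so $\cV=\cH$. For every $Y\in\C^{2\times2}$ and $j\ge1$, the function $(0,t^j\varphi_0(t)Y)$ therefore belongs to $\cU$. The functional $\Lambda_0$ vanishes on it because $\varphi_0(\rho)=0$. Hence $\int t^j\varphi_0\,dG_1=0$, that is, $R_j=0$.

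Otherwise $K$ is a segment that is symmetric about the real axis. It lies on the real axis or on the line $\re\lambda=c$. Since $W(X)\subset K$, either $X^\top=X$ for all real $X\in\cC$, or $X^\top=2cI-X$ for all real $X\in\cC$. In both cases $R_j$ can be absorbed into $P_j$ and $Q_j$.
\end{proof}

The optimal iteration may use all past iterates. A bounded number of them gives any larger factor.

\begin{corollary}\label{cor:finite}
Let $\rho=\rho_s(\cC)<r<1$ and $\theta=\rho/r$, and let $m$ be a positive integer with $8\theta^m\le(1-\theta)^2$. There are $s$-sided parameters that vanish for $j>m$ and are $r$-admissible for every real $X\in\cC$.
\end{corollary}

\begin{proof}
Take the parameters of Theorem~\ref{thm:dual}, with function $Z$ and measure $E$. Add all parameters of index $j>m$ to those of index $m$, and then set them to zero. The function attached to the new parameters and to $r$ is
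\[
\widehat Z(\zeta)=Z(\theta\zeta)+\sum_{j>m}H_j\big((\zeta/r)^m-(\zeta/r)^j\big),
\]
and $\widehat Z(r)=Z(\rho)=M(X)$. Let $v^*E(\T)v=1$ and $\zeta\in\D$. Lemma~\ref{lem:herglotz} gives $\re v^*Z(\theta\zeta)v\ge(1-\theta)/(1+\theta)$ and $|v^*H_jv|\le2\rho^j$ for $j\ge1$. Hence
\[
\re v^*\widehat Z(\zeta)v\ge\frac{1-\theta}{2}-\frac{4\theta^m}{1-\theta}\ge0.\qedhere
\]
\end{proof}

\begin{remark}
For fixed $m$ and $r$, \eqref{eq:adm} is a convex condition on at most $12m+4$ real numbers. It suffices to impose it for the real $X\in\cC$ of order at most four. Indeed, by \eqref{eq:pair}, $v^*Z(\zeta)v$ depends only on the compression of $X$ to the span of the real and imaginary parts of $v_1$ and $v_2$. Nearly optimal parameters therefore solve a convex feasibility problem that does not involve $n$.
\end{remark}

\begin{remark}
The proofs in this section use only that $|\cdot|$ is nonexpansive, and they do not use the invertibility of $X$. With $d=(2a;0)$, the same parameters give \eqref{eq:bound} for $x=X\Phi(x)+a$, for any real $X\in\cC$ and any nonexpansive map $\Phi$, although \eqref{eq:multi} need not split into small systems. By Theorem~\ref{thm:main}(b), the absolute value is a worst case among all such $\Phi$.
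\end{remark}

\section{A lower bound for all methods}\label{sec:lower}

We turn a symbol into a block Toeplitz instance whose initial error decays like $r^j$ along the blocks. After a random rotation, a method can uncover only one block per round.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $F$ be an $s$-sided symbol, and let $r\in(0,1)$ satisfy $\|F(r)\|\ge1$. It suffices to prove that $\varepsilon_k\ge r^{k+1}/\nu$. Since $\|F(1)\|<1$, we may increase $r$ so that $\|F(r)\|=1$. Choose unit vectors $u,v\in\R^2$ with $F(r)u=v$, and a reflection $D_0$ of the plane with $D_0v=u$. After an orthogonal change of basis in $\R^2$, which preserves symbols, we have $D_0=\diag(1,-1)$. On every space of the form $\R^2\otimes\mathcal E$ we write $D=D_0\otimes I$.

\textbf{Step 1: a chain.} Let $\mathbf e_0,\mathbf e_1,\dots$ be the standard basis of $\ell^2$. On $\R^2\otimes\ell^2$ consider
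\[
X_\infty=\sum_{i,j\ge0}F_{j-i}\otimes\mathbf e_i\mathbf e_j^\top,\qquad
w=\sum_{j\ge0}r^ju\otimes\mathbf e_j,\qquad h=X_\infty w.
\]
By Lemma~\ref{lem:class}(c), $\|X_\infty\|\le\nu$. For $i\ge1$, the $i$th block of $h$ is $r^iF(r)u=r^iv$. Hence $w-Dh=a\otimes\mathbf e_0$ for some $a\in\R^2$. Writing $h_{>k}$ for the part of $h$ in the blocks $i>k$, we get
\begin{equation}\label{eq:chain}
h=X_\infty(Dh+a\otimes\mathbf e_0),\qquad \|h\|\le\nu\|w\|,\qquad\|h_{>k}\|=r^{k+1}\|w\|.
\end{equation}

Let $C$ be as in Lemma~\ref{lem:class}(b). For $N>k+1$ put
\[
X_N=(1-\eta_N)\sum_{i,j<N}F_{j-i}\otimes\mathbf e_i\mathbf e_j^\top+\eta_N\,C\otimes I_N.
\]
Its determinant is a polynomial in $\eta_N$ that does not vanish at $1$. We can therefore choose $\eta_N\in(0,1/N)$ so that $X_N$ is nonsingular. By Lemma~\ref{lem:class}, $X_N\in\cC$. The matrix $X_N$ maps the blocks of index at most $i$ into the blocks of index at most $i+1$. If $s=2$, so does $X_N^\top$.

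Let $h^N$ solve $h^N=X_N(Dh^N+a\otimes\mathbf e_0)$. Extended by zero, $X_N$ converges strongly to $X_\infty$. Since $h^N-h=X_ND(h^N-h)+(X_N-X_\infty)w$, we obtain
\begin{equation}\label{eq:limit}
\|h^N-h\|\le\frac{\|(X_N-X_\infty)w\|}{1-\nu}\longrightarrow0.
\end{equation}

\textbf{Step 2: a random AVE.} Let $L>2\ell kN+1$, fix a unit vector $f\in\R^L$, and let $\one\in\R^{NL+1}$ be the vector of ones. Let $U$ be a uniformly distributed isometry from $\R^N\otimes\R^L$ onto $\one^\perp$, and put $\widehat U=I_2\otimes U$. Define
\begin{gather*}
A^{-1}=\widehat U(X_N\otimes I_L)\widehat U^\top+C\otimes\frac{\one\one^\top}{\|\one\|^2},\\
x^{(0)}=\|h^N\|\,(\one;-\one),\qquad x_*=x^{(0)}+\widehat U(h^N\otimes f).
\end{gather*}
The first matrix is orthogonally similar to the direct sum of $C$ and $L$ copies of $X_N$. It is therefore nonsingular and lies in $\cC$. Since $\|x_*-x^{(0)}\|=\|h^N\|$, we have $|x_*|=Dx_*$. Thus $x_*$ solves \eqref{eq:ave} with
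\[
b=(A-D)x_*=(C^{-1}\otimes I-D)x^{(0)}+a\otimes U(\mathbf e_0\otimes f).
\]

\textbf{Step 3: what the method learns.} Fix the random choices of the method, and assume without loss of generality that it submits exactly $\ell$ vectors in each round. For a subspace $\cG\subset\R^L$, put
\[
\cR(i,\cG)=\spn\{\mathbf e_0\otimes f,\dots,\mathbf e_i\otimes f\}+\R^N\otimes\cG.
\]
We shall disclose a growing subspace $\cR$ of this form together with $U|_\cR$. The following property is maintained: given all disclosed data, $U|_{\cR^\perp}$ is a uniformly distributed isometry onto $\one^\perp\ominus U\cR$. By the invariance of Haar measure, this property is preserved when we disclose the image or preimage of a known vector and enlarge $\cR$ accordingly. We start with $\cR=\cR(0,\{0\})$, which determines $b$.

At the beginning of round $i$ we have $\cR=\cR(i-1,\cG)$. The submitted vectors have $2\ell$ halves in $\R^{NL+1}$, which we treat one after another. For a half $y$, let $y'$ be its normalized projection onto $\one^\perp\ominus U\cR$. If the projection vanishes, take any unit vector of that space instead. Given the past, $\xi=U^\top y'$ is uniformly distributed on the unit sphere of $\cR^\perp$. Multiply $\xi$ by an independent chi variable with $\dim\cR^\perp$ degrees of freedom, and add an independent standard Gaussian vector of $\cR$. The result
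\[
g=\sum_{j<N}\mathbf e_j\otimes g_j
\]
is a standard Gaussian vector of $\R^N\otimes\R^L$ that is independent of the past. We disclose $\xi$ and $g$, add $g_0,\dots,g_{N-1}$ to $\cG$, and disclose $U$ on the new $\cR(i-1,\cG)$. This space contains $g$, and hence $\xi$. So $U^\top y$ is now a known vector of $\cR(i-1,\cG)$.

When all halves have been treated, we disclose $U$ on $\cR(i,\cG)$. The matrix $X_N\otimes I_L$ maps $\R^2\otimes\cR(i-1,\cG)$ into $\R^2\otimes\cR(i,\cG)$, and so does its transpose if $s=2$. Hence the disclosed data determine all answers of round $i$.

\textbf{Step 4: the error.} After $k$ rounds we have $\cR=\cR(k,\cG)$, where $\cG$ is spanned by $2\ell kN$ independent standard Gaussian vectors of $\R^L$. The output $x^{(k)}$ is determined by the disclosed data. Write $x_*=x'+x''$, where $x''$ is the image under $\widehat U$ of the projection of $h^N\otimes f$ onto $\R^2\otimes\cR^\perp$. Given the disclosed data, $x'$ is known, and $x''$ has the same distribution as $-x''$. The triangle inequality therefore gives $\mathbb E\|x^{(k)}-x_*\|\ge\mathbb E\|x''\|$.

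Since $\spn\{\mathbf e_{k+1},\dots,\mathbf e_{N-1}\}\otimes\cG^\perp\subset\cR^\perp$, we have $\|x''\|\ge\|h^N_{>k}\|\dist(f,\cG)$. Also,
\[
\mathbb E\dist(f,\cG)\ge\mathbb E\dist(f,\cG)^2=1-\frac{2\ell kN}{L}.
\]
We now average over the random choices of the method. The supremum over instances is at least the mean over $U$, so
\[
\varepsilon_k\ge\Big(1-\frac{2\ell kN}{L}\Big)\frac{\|h^N_{>k}\|}{\|h^N\|}.
\]
Let $L\to\infty$ and then $N\to\infty$. By \eqref{eq:chain} and \eqref{eq:limit}, $\varepsilon_k\ge r^{k+1}/\nu$.
\end{proof}

\begin{remark}
In these instances $x^{(0)}$ already has the sign pattern of $x_*$. So knowing the signs of the solution does not improve the optimal factor.
\end{remark}

\section{Explicit optimal parameters and the optimality of Picard iteration}\label{sec:explicit}

\subsection{A three-term recurrence with one solve per step}

Let $\lambda_+,\lambda_-\in\D$ be two distinct points that are both real or are conjugate to each other. Write
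\[
\lambda_\pm=\mu\pm\sqrt\sigma\,\delta,\qquad\mu\in\R,\quad\delta>0,\quad\sigma\in\{1,-1\},\qquad q=\lambda_+\lambda_-=\mu^2-\sigma\delta^2.
\]
Since $1+q\pm2\mu=(1\pm\lambda_+)(1\pm\lambda_-)>0$, there is a unique $p\in(-1,1)$ with
\begin{equation}\label{eq:p}
\frac{p}{1+p^2}=\frac{\mu}{1+q},\qquad\text{or equivalently}\qquad(p-\mu)(1-p\mu)=\sigma p\delta^2.
\end{equation}
Define
\begin{equation}\label{eq:par}
r=\frac{\delta}{1-p\mu},\qquad\alpha=\frac{1-p^2}{1-p\mu},\qquad\beta=\frac{p-\mu}{1-p\mu},\qquad\gamma=\frac{2p\delta}{1-p^2}.
\end{equation}
Substitution of \eqref{eq:p} gives
\begin{equation}\label{eq:id}
\beta=\sigma pr^2,\quad 1-p\beta=\alpha,\quad p-\beta=\alpha\mu,\quad
\frac{\lambda_+-p}{1-p\lambda_+}=\sqrt\sigma\,r,\quad\delta\Big(\frac1r+\sigma r\Big)=1-q.
\end{equation}
The fourth identity shows that $r<1$.

\begin{algorithm}[ht]
\caption{Three-term recurrence for AVE \eqref{eq:ave}.}\label{alg:three}
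Set $w^{(-1)}=w^{(0)}=pA^{-1}(|x^{(0)}|+b)-|x^{(0)}|$. For $k=1,2,\dots$, compute
\[
\begin{cases}
g^{(k)}=\alpha\big(A^{-1}(|x^{(k-1)}|+b)-\mu|x^{(k-1)}|\big)+\beta w^{(k-2)},\\[2pt]
x^{(k)}=(g^{(k)}+p|g^{(k)}|)/(1-p^2),\\[2pt]
w^{(k)}=px^{(k)}-|x^{(k)}|.
\end{cases}
\]
\end{algorithm}

The initialization shares its solve with the first step, so $x^{(k)}$ costs $k$ solves with $A$. If $\mu=0$, then $p=\beta=0$ and $\alpha=1$, and Algorithm~\ref{alg:three} is the Picard iteration.

\begin{theorem}\label{thm:three}
Suppose that every member $X$ of a class $\cC$ satisfies the two bounds
\begin{equation}\label{eq:lens}
\|X-(\mu\pm\sqrt{-\sigma}\,\gamma_0)I\|^2\le\delta^2+\gamma_0^2
\end{equation}
for some real $\gamma_0$ with $|\gamma_0|\ge|\gamma|$. Then Algorithm~\ref{alg:three} satisfies \eqref{eq:bound} on all instances of $\cC$, with $r$ given by \eqref{eq:par}. If $\cC$ also contains the scalars $\lambda_+$ and $\lambda_-$, then $\rho_1(\cC)=\rho_2(\cC)=r$.
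\end{theorem}

\begin{proof}
Put $\iota=\sqrt{-\sigma}$ and $B=X-\mu I$. For real $a$, the bound
\begin{equation}\label{eq:pencil}
\|B+\iota aI\|^2\le\delta^2+a^2
\end{equation}
is equivalent to $B^*B+2a\re(\bar\iota B)\preceq\delta^2I$, which is affine in $a$. By \eqref{eq:lens}, it holds whenever $|a|\le|\gamma|$. Consider
\[
S(\zeta)=\frac{p(1-\sigma\zeta^2)I+(1-p^2)\zeta B/\delta}{1-\sigma p^2\zeta^2},
\]
which is analytic on the closed unit disc. For $\zeta\in\T$ we have $\bar\zeta-\sigma\zeta=2\iota\xi$ with $\xi\in[-1,1]$. The numerator of $S$ then equals $\zeta(1-p^2)(B+\iota\gamma\xi I)/\delta$. By \eqref{eq:pencil}, its squared norm is at most
\[
(1-p^2)^2+4p^2\xi^2=|1-\sigma p^2\zeta^2|^2.
\]
Hence $\|S\|\le1$ in $\D$ by the maximum principle. By \eqref{eq:id},
\begin{equation}\label{eq:S}
S(r\zeta)=\frac{(p-\beta\zeta^2)I+\alpha\zeta B}{1-p\beta\zeta^2}=:\sum_{j\ge0}S_j\zeta^j,\qquad S(r)=X.
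\end{equation}
Here $S_0=pI$, and each $S_j$ is a real linear combination of $I$ and $X$ with geometrically decaying coefficients. So $Z(\zeta)=M(S(\zeta))$ defines $r$-admissible parameters.

With these parameters, \eqref{eq:multi} says that $y^{(k)}=|x^{(k)}|$ and $x^{(k)}=\hat x^{(k)}$ for $k\ge1$, where
\[
\hat x^{(k)}=Xb+\sum_{j\ge0}S_jy^{(k-j)}\qquad(k\in\mathbb Z).
\]
For $k\le0$ we have $\hat x^{(k)}=X(|x^{(0)}|+b)$. Clearing the denominator in \eqref{eq:S} gives
\[
\hat x^{(k)}-py^{(k)}=\alpha\big(X(y^{(k-1)}+b)-\mu y^{(k-1)}\big)+\beta\big(p\hat x^{(k-2)}-y^{(k-2)}\big).
\]
The solution of $x-p|x|=g$ is $x=(g+p|g|)/(1-p^2)$, so this is Algorithm~\ref{alg:three} with $w^{(k)}=p\hat x^{(k)}-y^{(k)}$. Theorem~\ref{thm:conv} now gives \eqref{eq:bound}, and Theorem~\ref{thm:main}(b) then gives $\rho_1(\cC)\le r$.

If $\lambda_\pm\in\cC$, then $\cC$ contains the real normal matrix
\[
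Y=\begin{bmatrix}\mu&\sigma\delta\\ \delta&\mu\end{bmatrix},
\]
whose eigenvalues are $\lambda_\pm$. The matrix $F_Y(r)$ of Lemma~\ref{lem:class}(d) has determinant $q$. By \eqref{eq:id}, its squared Frobenius norm is
\[
2\mu^2+\delta^2(r^2+r^{-2})=2\mu^2+(1-q)^2-2\sigma\delta^2=1+q^2.
\]
Its singular values are therefore $1$ and $|q|$, and so $\rho_2(\cC)\ge r$.
\end{proof}

\subsection{When \texorpdfstring{$\omega=\tau=1$}{omega = tau = 1} is optimal}

We can now say exactly when the conclusion of Theorem~\ref{thm:llch} extends to all methods. The first half of the proof adapts Stampfli's argument on the maximal numerical range \cite{stam1970}.

\begin{theorem}\label{thm:picard}
Let $\cC$ be a class and $\nu=\nu(\cC)$.
\begin{itemize}
\item[(a)] Suppose that $\sup_{X\in\cC}\|X-cI\|>\nu$ for every real $c\ne0$. Then every $1$-sided or $2$-sided method has $\varepsilon_k\ge\nu^k$ for all $k\ge1$, and the Picard iteration has $\varepsilon_k=\nu^k$.
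\item[(b)] Suppose that $\sup_{X\in\cC}\|X-cI\|\le\nu$ for some real $c\ne0$. Take $\mu=c/2$, $\delta=\sqrt{\nu^2-\mu^2}$ and $\sigma=-1$. Then Algorithm~\ref{alg:three} satisfies \eqref{eq:bound} on all instances of $\cC$, with
\begin{equation}\label{eq:rlens}
r=\frac{2\delta}{1-\nu^2+\sqrt{(1-\nu^2)^2+4\delta^2}}<\nu,
\end{equation}
whereas the Picard iteration still has $\varepsilon_k=\nu^k$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Case (a).} Consider the planar set
\[
\Omega=\{(\re u^*Xu,\ \|Xu\|^2):\ X\in\cC,\ \|u\|=1\}.
\]
It is convex by (C1). It is compact because $X$ may be compressed to $\spn\{u,Xu\}$. By hypothesis, for each real $c\ne0$ there is a point $(a,h)\in\Omega$ with
\[
h-2ca+c^2>\nu^2\ge h.
\]
Letting $c\downarrow0$ and $c\uparrow0$, we obtain points $(a_1,\nu^2)$ and $(a_2,\nu^2)$ of $\Omega$ with $a_1\le0\le a_2$. Hence $(0,\nu^2)\in\Omega$. Let $(X,u)$ be a pair that gives this point. Replacing it by $X\oplus\overline X$ and $(u;\bar u)/\sqrt2$, we obtain $u^*Xu=0$ and $\|Xu\|=\nu$.

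The compression $Y$ of $X$ to the orthonormal pair $u$, $Xu/\nu$ has $Y_{21}=\nu$, and so has the real matrix $(Y+\overline Y)/2\in\cC$. By Lemma~\ref{lem:class}(d) and (e), $\rho_1=\rho_2=\nu$. Theorem~\ref{thm:main}(b) gives $\varepsilon_k\ge\nu^k$, and the Picard iteration satisfies the reverse inequality.

\textbf{Case (b).} The discs $|\lambda|\le\nu$ and $|\lambda-c|\le\nu$ share more than one point by (C3), so $\delta>0$. The two norm bounds are \eqref{eq:lens} with $\gamma_0=\mu$. Since $q=\nu^2$,
\[
\frac{|\gamma|}{\sqrt{\gamma^2+\delta^2}}=\frac{2|p|}{1+p^2}=\frac{2|\mu|}{1+\nu^2}\le\frac{|\mu|}{\nu}=\frac{|\mu|}{\sqrt{\mu^2+\delta^2}}.
\]
Hence $|\gamma|\le|\mu|$, and Theorem~\ref{thm:three} applies. The last identity in \eqref{eq:id} reads $1/r-r=(1-\nu^2)/\delta$. This gives the formula in \eqref{eq:rlens}, and $\delta<\nu$ gives $r<\nu$.

It remains to bound the error of the Picard iteration from below. Since $X\oplus\overline X$ is unitarily similar to a real matrix, compression yields real matrices $Y\in\cC$ of order two with $\|Y\|$ arbitrarily close to $\nu$. Taking a convex combination with the matrix $C$ of Lemma~\ref{lem:class}(b), we may assume that $Y$ is nonsingular. As in Section~\ref{sec:lower}, after an orthogonal change of basis there is a unit vector $v$ with $YD_0v=\|Y\|v$, where $D_0=\diag(1,-1)$. Take $A=Y^{-1}$, $x_*=(1;-1)$, $b=Ax_*-|x_*|$ and $x^{(0)}=x_*+v$. By induction, $|x^{(k)}|=D_0x^{(k)}$ and $x^{(k)}-x_*=\|Y\|^kv$. Hence $\varepsilon_k=\nu^k$.
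\end{proof}

\section{Examples}\label{sec:ex}

The numbers in this section are values of the formulas proved above. They are worst-case factors, not measurements.

\begin{example}\label{ex:picard}
Theorem~\ref{thm:picard}(a) applies to every class with norm bound $\nu$ that contains the scalars $\pm\nu$ or the scalars $\pm\mathrm i\nu$. So the Picard iteration is exactly optimal under the hypothesis $\|A^{-1}\|\le\nu$ of \cite{llch2024}. It remains optimal if we also know that $A=A^\top$, or that $A=-A^\top$, or that $A+A^\top\succeq0$.

Now compare the classes $\{X:\|X\|\le\nu/2\}$ and $\{X:|\lambda|\le\nu/2\text{ for all }\lambda\in W(X)\}$. In each of them the spectra and the numerical ranges fill the disc of radius $\nu/2$. The first has optimal factor $\nu/2$. The second has norm bound $\nu$ and contains $\left[\begin{smallmatrix}0&0\\ \nu&0\end{smallmatrix}\right]$, so its optimal factor is $\nu$ by Lemma~\ref{lem:class}(d) and (e).
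\end{example}

\begin{example}\label{ex:pd}
Let $0<\mu<\nu<1$, and consider the positive definite, possibly nonsymmetric, matrices $A$ whose inverses lie in
\[
\cC=\{X:\ \|X\|\le\nu,\ \re X\succeq\mu I\}.
\]
For $X\in\cC$ we have $(X-2\mu I)^*(X-2\mu I)\preceq\nu^2I$, so Theorem~\ref{thm:picard}(b) applies with $c=2\mu$. The class contains the scalars $\mu\pm\mathrm i\sqrt{\nu^2-\mu^2}$. By Theorem~\ref{thm:three}, the optimal factor is exactly \eqref{eq:rlens}, and Algorithm~\ref{alg:three} attains it with one solve per step. For $\nu=0.9$ and $\mu=0.8$ it is $0.796$, so the Picard iteration needs asymptotically about $2.2$ times as many solves in the worst case.
\end{example}

\begin{example}\label{ex:sym}
Let $\cC=\{X=X^*:\lambda_-I\preceq X\preceq\lambda_+I\}$, where $-1<\lambda_-<\lambda_+<1$. Here $\sigma=1$, and \eqref{eq:lens} holds for every real $\gamma_0$. The optimal factor is the root in $(0,1)$ of
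\[
r+\frac1r=\frac{2(1-\lambda_+\lambda_-)}{\lambda_+-\lambda_-}.
\]
The matrices of \cite[Example 5.1]{llch2024} have their eigenvalues in $[4,12]$. This gives $r=0.086$, against $\nu=0.25$.

If we know only that $A$ is symmetric positive definite with $\|A^{-1}\|\le\nu$, then
\[
r=\frac{\nu}{1+\sqrt{1-\nu^2}}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\kappa=\frac{1+\nu}{1-\nu}.
\]
In this case $x_*$ minimizes $\frac12x^\top Ax-\frac12x^\top|x|-b^\top x$. In the inner product defined by $A$, this function has condition number at most $\kappa$, and its gradient costs one solve. The triple momentum method \cite{vafl2018} therefore guarantees the larger factor $1-1/\sqrt\kappa$. For the value $\nu=0.7615$ of the problem mesh2e1 in \cite{llch2024}, the factors of the Picard iteration, triple momentum and Algorithm~\ref{alg:three} are $0.76$, $0.63$ and $0.46$.
\end{example}

\section{Conclusions}\label{sec:con}

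For every class in the sense of Definition~\ref{def:class}, the optimal convergence factor of methods that use $A$ through linear solves is given by \eqref{eq:rho}, and a stationary multistep SOR-like iteration attains it. The choice $\omega=\tau=1$ is optimal among all these methods exactly when every nonzero real shift increases the norm bound of the class. Otherwise an explicit three-term recurrence is faster with the same number of solves per step.

Theorem~\ref{thm:main} counts rounds, and its $1$-sided iteration uses two right-hand sides per round. For a general class it therefore determines the asymptotic number of single solves with $A$ only within a factor of two. One right-hand side is enough for all classes in Section~\ref{sec:ex}. We do not know whether this is true for every class.

\end{document}
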